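# Simpler Generic Identification in Tree-Shaped Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear structural causal model (SCM), directed edges carry the causal parameters and bidirected edges mark correlated errors. For SCMs whose directed edges form a tree, Briefs and Bläser (NeurIPS 2025) decide in randomized time $O(n^3\log^2 n)$ whether each parameter generically has one, two, or infinitely many values consistent with the covariances. Van der Zander (2027) obtains the same classification from a graphical criterion. We give a short, self-contained proof of the theorem of Briefs and Bläser, with running time $O(n^3)$. We borrow a change of variables from van der Zander and replace the structure theory of both works by one graph search per parameter. After this search, only linear conditions on a single unknown remain.

## 1 Introduction

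When experiments are not available, causal effects have to be inferred from observed correlations and from assumptions about which variables influence each other. A *linear structural causal model* (SCM) records such assumptions in a graph on the nodes $0,\dots,n-1$ [Pearl, 2009]. Node $j$ stands for a random variable $X_j=\sum_i\lambda_{i,j}X_i+\varepsilon_j$, where the sum runs over the directed edges $i\to j$. Two errors $\varepsilon_i$ and $\varepsilon_j$ may be correlated only if there is a bidirected edge $i\leftrightarrow j$. If $\Lambda=(\lambda_{i,j})$ and the errors have the covariance matrix $\Omega=(\omega_{i,j})$, then the $X_j$ have the covariance matrix

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}. \tag{1}$$

The *identification problem* asks how many values of a parameter $\lambda_{i,j}$ are consistent with $\Sigma$.

For example, take the path $0\to1\to2$ with the single bidirected edge $1\leftrightarrow2$. Here $X_0$ is an instrumental variable, and $\lambda_{1,2}=\operatorname{Cov}(X_0,X_2)/\operatorname{Cov}(X_0,X_1)$ unless $\lambda_{0,1}=0$. The following notion disregards exceptions of this kind.

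**Definition 1** (Generic identification). *A parameter is generically 1-identifiable, 2-identifiable, or unidentifiable if, for almost all $(\Lambda,\Omega)$ of the model, the number of its values consistent with the resulting $\Sigma$ is one, two, or infinite, respectively.*

Here "almost all" means outside the zero set of some nonzero polynomial.[^1]

[^1]: Briefs and Bläser [2025] speak of almost all $\Sigma$ generated by the model. Our convention implies theirs. The matrices $\Sigma$ that come from non-exceptional parameters form a semialgebraic set $G$, which is dense in the model by continuity. All others lie in $\overline G\setminus G$, which has smaller dimension than $G$ [Bochnak et al., 1998, Section 2.8].

### 1.1 Previous results

For arbitrary graphs, efficient tests such as the half-trek criterion [Foygel et al., 2012] miss some identifiable parameters, while complete methods based on Gröbner bases [García-Puente et al., 2010] are slow. Van der Zander et al. [2022] therefore studied *tree-shaped* SCMs, in which the directed edges form a rooted tree and the bidirected edges are arbitrary. They derive quadratic equations from cycles of missing bidirected edges.

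Gupta and Bläser [2024] gave a complete randomized polynomial-time algorithm for this class. It classifies the missing edges by rank, composes Möbius transformations along the edges of rank two, and looks for a cycle whose composition is nontrivial. The roots of the resulting quadratic equation are then propagated and checked. Completeness is shown using resultants. Briefs and Bläser [2025, Theorem 1] reduce the running time to $O(n^3\log^2n)$ by faster cycle detection, faster self-reduction, and faster tests of square-root expressions. For correctness, they rely on Gupta and Bläser.

The work closest to ours is that of van der Zander [2027]. He shows that the equations of a rank-two component become linear when the unknowns are shifted by one solution and then inverted. To solve the linear system generically, he splits every node into copies and relates constant dependencies among the left-hand sides to the incidence matrix of the split graph. He then proves when these dependencies extend to the right-hand sides and treats an exceptional bipartite case. The outcome is a complete graphical criterion and a deterministic $O(n^2)$ algorithm.

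### 1.2 Our results

We reprove the theorem of Briefs and Bläser with running time $O(n^3)$ (Theorem 1). The idea is to fix one parameter and ask which other parameters are forced to change when it changes. A graph search finds them, and all remaining parameters can keep their values. After van der Zander's substitution, the same search expresses all relevant unknowns as affine functions of one of them. It remains to count the solutions of linear conditions on one unknown.

This count is exact for *every* choice of the parameters, including degenerate ones. So we never have to understand which coefficients vanish or which equations depend on each other. We need no edge ranks, no separate treatment of instrumental variables, no cycles, no square roots, and no split graphs. The only outside facts used in the proof are the Schwartz–Zippel lemma, the density of primes, and primality testing.

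The earlier works contain more than this theorem. They also provide formulas for the solutions in terms of $\Sigma$, and van der Zander's algorithm needs no randomness. We do not reprove these additional results.

Section 2 fixes the notation, and Section 3 derives the substitution. Section 4 presents the algorithm and proves the theorem, with one routine size estimate deferred to Appendix A. Appendix B, which the theorem does not need, lowers the running time to $O(n^2)$.

## 2 Generic identification

Let $M=(V,D,B)$ be a mixed graph with nodes $V=\{0,\dots,n-1\}$, $n\ge2$, directed edges $D$, and bidirected edges $B$. The directed edges form a tree with root $0$. Each node $i\ge1$ has one parent $p(i)$, and we number the nodes so that $p(i)<i$. We abbreviate $\lambda_{p(i),i}$ to $\lambda_i$. A pair $\{i,j\}\notin B$ of distinct nodes is called *missing*. For such a pair, $\omega_{i,j}=0$.

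The parameter vector $\theta$ consists of the $\lambda_i$ with $i\geq 1$, the $\omega_{i,i}$, and the $\omega_{i,j}=\omega_{j,i}$ with $\{i,j\}\in B$. Let $\Theta$ be the nonempty open set of real $\theta$ for which $\Omega$ is positive definite, and let $\Sigma(\theta)$ be given by (1). For $\theta\in\Theta$ and a node $r\ge1$, the number in Definition 1 is

$$N_r(\theta)=\bigl|\{\lambda'_r : \theta'\in\Theta,\ \Sigma(\theta')=\Sigma(\theta)\}\bigr|.$$

Put $Y_i=X_{p(i)}$ for $i\ge1$. To treat the root like any other node, put $Y_0=0$ and $\lambda_0=0$. Then $X_i=\lambda_iY_i+\varepsilon_i$ for all $i\in V$. We will use the covariances

$$a_{i,j}=\operatorname{Cov}(Y_i,\varepsilon_j),\qquad b_{i,j}=\operatorname{Cov}(Y_i,Y_j).$$

If $i\ge1$ has the parent $p$, then $Y_i=\lambda_pY_p+\varepsilon_p$. Hence

$$a_{0,j}=b_{0,j}=0,\qquad a_{i,j}=\lambda_p\,a_{p,j}+\omega_{p,j},\qquad b_{i,j}=\lambda_p\,b_{p,j}+a_{j,p}. \tag{2}$$

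These recurrences compute first all $a_{i,j}$ and then all $b_{i,j}$ from $\theta$ with $O(n^2)$ additions and multiplications.

## 3 The substitution by van der Zander

The next lemma is the standard description of the solutions by missing edges [Foygel et al., 2012, van der Zander et al., 2022]. Following van der Zander [2027, Section 3], we write it in terms of the deviations $t_i$ from the given parameters.

**Lemma 1.** *Let $\theta\in\Theta$ and $t\in\mathbb R^V$. There is a $\theta'\in\Theta$ with $\Sigma(\theta')=\Sigma(\theta)$ and $\lambda_i'=\lambda_i-t_i$ for all $i\ge1$ if and only if*

$$a_{i,j}\,t_i+a_{j,i}\,t_j+b_{i,j}\,t_it_j=0\qquad\text{for all missing }\{i,j\}. \tag{3}$$

*Proof.* By (1), $\Sigma(\theta')=\Sigma(\theta)$ holds exactly when $\Omega'=(I-\Lambda')^T\Sigma(\theta)(I-\Lambda')$. This matrix is positive definite, since $\Sigma(\theta)$ is positive definite and $I-\Lambda'$ is invertible. So the only requirement is that it vanishes at the missing pairs. It is the covariance matrix of the vector $(I-\Lambda')^TX$, whose entries are $\varepsilon_i+t_iY_i$. Its $(i,j)$ entry is therefore $\omega_{i,j}+a_{i,j}t_i+a_{j,i}t_j+b_{i,j}t_it_j$, and $\omega_{i,j}=0$ for a missing pair. $\square$

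The unknown $t_0$ is a dummy, as all its coefficients in (3) are zero.

If $t_i$ and $t_j$ are both nonzero, we can divide the equation of $\{i,j\}$ by $t_it_j$. In the reciprocals $u_i=1/t_i$ and $u_j=1/t_j$, it takes the equivalent linear form

$$a_{i,j}\,u_j+a_{j,i}\,u_i+b_{i,j}=0. \tag{4}$$

Van der Zander applies this to the rank-two components without instruments, for generic parameters. We apply it to a set of nodes that requires no such preparation.

## 4 A simpler algorithm

### 4.1 One linear system per parameter

Fix $\theta\in\Theta$ and a node $r\ge1$. Write $i\rightsquigarrow j$ if $\{i,j\}$ is missing and $a_{i,j}\ne0$. This relation need not be symmetric. Let $R$ be the set of nodes reachable from $r$ along $\rightsquigarrow$, including $r$ itself. Call $u\in\mathbb R^R$ *admissible* if it has no zero entry and satisfies (4) for all missing $\{i,j\}\subseteq R$.

**Lemma 2.** *For every real $z\ne0$, the system (3) has a solution with $t_r=1/z$ if and only if there is an admissible $u$ with $u_r=z$.*

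*Proof.* Let $t$ solve (3) with $t_r=1/z$. If $t_i\neq0$ and $i\rightsquigarrow j$, then $t_j\ne0$, because otherwise (3) would read $a_{i,j}t_i=0$. So $t$ has no zero on $R$, and its reciprocals on $R$ form an admissible vector.

Conversely, let $u$ be admissible. Set $t_i=1/u_i$ for $i\in R$ and $t_i=0$ otherwise. A missing pair inside $R$ satisfies (3) by (4), and a missing pair outside $R$ satisfies it trivially. For a missing pair with $i\in R$ and $j\notin R$, the equation reads $a_{i,j}t_i=0$. It holds because $a_{i,j}\neq0$ would put $j$ into $R$. $\square$

Following the consequences of one choice and leaving everything else untouched is the principle of the 2-SAT algorithm by Even et al. [1976]. De Beaudrap and Gharibian [2016] use it for the bilinear constraints of quantum 2-SAT.

### 4.2 Counting the solutions

If $i\rightsquigarrow j$, then (4) can be solved for $u_j$. So the search that finds $R$ also expresses every $u_j$ in terms of $z=u_r$. This is the usual method for linear systems with two variables per equation, see Aspvall and Shiloach [1980]. Algorithm 1 carries it out without divisions, by keeping a numerator $f_j$ and a denominator $d_j$ for each $u_j$.

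---

**Algorithm 1** Counting the values of $\lambda_r$

**Input:** A tree-shaped mixed graph $M$, a parameter vector $\theta$, and a node $r\ge1$

**Output:** $1$, $2$, or $\infty$

1. Compute all $a_{i,j}$ and $b_{i,j}$ by (2), and test which $a_{i,j}$ are zero.
2. Set $f_r=z$ and $d_r=1$. Find $R$ by breadth-first search from $r$. When a node $j$ is first reached, through $i\rightsquigarrow j$, set
$$f_j=-a_{j,i}f_i-b_{i,j}d_i,\qquad d_j=a_{i,j}d_i.$$
3. For each missing $\{i,j\}\subseteq R$ with $i<j$, set $g_{i,j}=a_{i,j}d_if_j+a_{j,i}d_jf_i+b_{i,j}d_id_j$.
4. If some $f_j$ is the zero polynomial, return $1$.
5. If every $g_{i,j}$ is the zero polynomial (or there is none), return $\infty$.
6. Let $\alpha z+\beta$ be the first nonzero $g_{i,j}$. If $\alpha=0$, return $1$.
7. For $h=\gamma z+\delta$, write $[h]=\alpha\delta-\beta\gamma$. If all $[g_{i,j}]$ are zero and all $[f_j]$ are nonzero, return $2$. Otherwise return $1$.

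---

The $d_j$ are nonzero scalars. The $f_j$ and $g_{i,j}$ are polynomials of degree at most one in $z$, each stored as two coefficients. Nodes and pairs are processed in a fixed order. A run takes $O(n^2)$ steps and uses only additions, subtractions, multiplications, and zero tests on scalars.

**Lemma 3.** *For every $\theta\in\Theta$, Algorithm 1 returns $N_r(\theta)$. In particular, $N_r(\theta)\in\{1,2,\infty\}$.*

*Proof.* Suppose that $j$ is first reached from $i$ and that $u_i=f_i(z)/d_i$. Then (4) gives $u_j=f_j(z)/d_j$. By induction, the only candidate for an admissible vector with $u_r=z$ is $(f_j(z)/d_j)_{j\in R}$. For this candidate, the left-hand side of (4) equals $g_{i,j}(z)/(d_id_j)$. So the candidate is admissible exactly when $z$ lies in

$$U=\{z\in\mathbb R:\ \text{all } f_j(z)\ne0\ \text{ and all } g_{i,j}(z)=0\}.$$

Note that $0\notin U$, since $f_r=z$. By Lemma 2, the nonzero values of $t_r$ in solutions of (3) are the numbers $1/z$ with $z\in U$. The value $t_r=0$ occurs as well, in the solution $t=0$. Thus $N_r(\theta)=1+|U|$ by Lemma 1.

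If the algorithm stops in line 4 or 6, then $U$ is empty. If it stops in line 5, then $U$ is $\mathbb R$ without the finitely many roots of the $f_j$. Otherwise $U\subseteq\{-\beta/\alpha\}$, and line 7 tests whether this point lies in $U$, because $[h]=\alpha\,h(-\beta/\alpha)$. $\square$

**Example 1.** In the path from the introduction, let $r=2$. We have $a_{2,0}=\lambda_1\omega_{0,0}$. If $\lambda_1\ne0$, then the search reaches the root, $f_0=0$, and the answer is $1$. If $\lambda_1=0$, then $R=\{2\}$ and the answer is $\infty$.

Next, take the star with the edges $0\to i$ and $0\leftrightarrow i$ for $i=1,2,3$, and let all $\omega_{0,i}$ be nonzero. Then $R=\{1,2,3\}$, and (4) reads $\omega_{0,j}u_j+\omega_{0,i}u_i+\omega_{0,0}=0$. The only solution is $u_i=-\omega_{0,0}/(2\omega_{0,i})$, so the answer is $2$.

### 4.3 Polynomial identity testing

To obtain the generic answer, we run Algorithm 1 at a random point modulo a random prime. Like Briefs and Bläser [2025, Section 4.2], we use one point and one prime for all tests and analyze the product of the tested polynomials.

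Algorithm 1 can be executed over any commutative ring. For the analysis only, consider its *symbolic run*, in which the entries of $\theta$ are indeterminates and the scalars are integer polynomials in them. Let $k_r\in\{1,2,\infty\}$ be the output for the node $r$. Let $P$ be the product of all nonzero scalars that undergo a zero test in the $n-1$ symbolic runs. Then $P$ is a nonzero integer polynomial that depends only on $M$.

**Lemma 4.** *Let $\theta$ be a parameter vector over any field with $P(\theta)\ne0$. Then Algorithm 1 returns $k_r$ on $\theta$, for every $r\geq 1$.*

*Proof.* As long as this run and the symbolic run have taken the same branches, each scalar of the former is the value at $\theta$ of the corresponding polynomial of the latter. Consider the next test. If the tested polynomial is zero, so is its value. Otherwise it divides $P$, so its value is nonzero. Hence both runs take the same branch again. $\square$

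**Lemma 5.** *There is a bound $\Delta=O(n^5)$ such that $P$ has degree at most $\Delta$ and all its coefficients have absolute value at most $2^\Delta$.*

This estimate is proved in Appendix A. We also use three standard facts.

* A nonzero polynomial of degree at most $\Delta$ over a field vanishes with probability at most $\Delta/s$ if its arguments are drawn independently and uniformly from a set of $s$ field elements [Schwartz, 1980, Zippel, 1979].
* For integers $s\ge2$, the number of primes in $[s,2s)$ is at least a positive constant times $s/\log s$, see Hardy and Wright [2008, Chapter XXII].
* Primality can be tested in time polynomial in the number of bits [Agrawal et al., 2004].

**Theorem 1.** *In a tree-shaped SCM with $n$ nodes, every parameter $\lambda_r$ is generically 1-identifiable, 2-identifiable, or unidentifiable. For every fixed integer $c\ge1$, a randomized algorithm classifies all parameters in time $O(n^3)$ on a Word-RAM with $O(\log n)$-bit words, with total error probability at most $n^{-c}$.*

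*Proof.* By Lemmas 3 and 4, we have $N_r(\theta)=k_r$ for all $\theta\in\Theta$ with $P(\theta)\ne0$. This proves the first claim, and it remains to compute the $k_r$.

Let $s$ be the least power of two with $s\ge Cn^{c+6}$, for a sufficiently large constant $C$. Draw $O(\log^2s)$ random integers from $[s,2s)$ and let $q$ be the first prime among them. With probability at least $1-1/s$ there is one, and it is then uniform among the primes in this interval. If there is none, answer arbitrarily. Otherwise draw the entries of $\theta$ independently and uniformly from $\{0,\dots,s-1\}$, and run Algorithm 1 over $\mathbb F_q$ for every $r\ge1$. All numbers have $O(\log n)$ bits, so the total time is $O(n^3)$.

By Lemma 4, all answers are correct if $P(\theta)\ne0$ in $\mathbb F_q$. Fix a nonzero coefficient of $P$. By Lemma 5, it has at most $\Delta$ prime divisors, so $q$ divides it with probability $O(\Delta\log s/s)$. If $q$ does not divide it, then $P$ is a nonzero polynomial over $\mathbb F_q$ and vanishes at $\theta$ with probability at most $\Delta/s$. The total error probability is therefore $O(n^5\log s/s)$, which is at most $n^{-c}$ when $C$ is large enough. $\square$

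## A Omitted proof

*Proof of Lemma 5.* For an integer polynomial $h=\sum_m c_m m$ with monomials $m$ in $\theta$ and $z$, let $\|h\|=\sum_m|c_m|\,2^{\deg m}$. This norm is subadditive and submultiplicative. For $h\ne0$, it bounds both $2^{\deg h}$ and every $|c_m|$. So it suffices to show $\|P\|\le2^{O(n^5)}$.

By (2), we have $\|a_{i,j}\|\le2\|a_{p,j}\|+2$ and $\|b_{i,j}\|\le2\|b_{p,j}\|+\|a_{j,p}\|$. The tree has depth less than $n$, so $\|a_{i,j}\|\le2^n$ and $\|b_{i,j}\|\le4^n$. In line 2 of Algorithm 1, we therefore get

$$\max(\|f_j\|,\|d_j\|)\le2\cdot4^n\max(\|f_i\|,\|d_i\|).$$

The search has depth less than $n$, so all $f_j$ and $d_j$ have norm at most $2^{O(n^2)}$. Each tested scalar arises from the $a_{i,j}$, the $b_{i,j}$, the $d_j$, and the two coefficients of the $f_j$ by a bounded number of ring operations. Its norm is thus at most $2^{O(n^2)}$ as well. Since $P$ has $O(n^3)$ such factors, the claim follows. $\square$

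## B Further details on the running time

Several parameters can share one run of Algorithm 1.

**Proposition 1.** *If a random word can be drawn in constant time, the running time in Theorem 1 can be reduced to $O(n^2)$.*

*Proof.* We only have to be correct when $P(\theta)\ne0$. In this case, $\rightsquigarrow$ is the relation of the symbolic run. Write $R_r$ for the set of nodes reachable from $r$. By (2), for $i\ge1$ the polynomial $a_{i,j}$ is a sum of terms with nonnegative coefficients, one of which is $\omega_{0,j}$ times a monomial. Hence

$$a_{i,j}\ne0\quad\text{whenever } i\ge1 \text{ and either } j=0 \text{ or } \{0,j\}\in B. \tag{5}$$

Execute line 1 only once. One backward search from the root finds all $r$ with $0\in R_r$. For these nodes, $f_0=0$ because $a_{0,i}=b_{i,0}=0$, and so $k_r=1$.

Now let $0\notin R_r$. Every $j\in R_r$ satisfies $\{0,j\}\in B$, since otherwise $j\rightsquigarrow0$ by (5). Again by (5), the relation $\rightsquigarrow$ is symmetric on $R_r$. Thus $R_j=R_r$ for all $j\in R_r$, and these sets partition the remaining nodes.

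By the proof of Lemma 3, $N_j(\theta)-1$ is the number of admissible vectors on $R_j$ for every $\theta\in\Theta$. Taking such a $\theta$ with $P(\theta)\neq 0$ shows that $k_j=k_r$ for all $j\in R_r$. It therefore suffices to execute lines 2–7 once for each of these sets. One execution takes time $O(n|R_r|)$, which sums to $O(n^2)$. $\square$
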